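\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kmax}{K_{\max}}
\newcommand{\kmin}{K_{\min}}
\newcommand{\ko}{K_\Omega}
\newcommand{\gap}{{\rm gap}}
\newcommand{\cell}{{\rm cell}}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ttp}{{\tt p}}
\newcommand{\ttq}{{\tt q}}

\begin{document}
\title{Halting information and the $Min/Max$ hierarchy\\
of Kolmogorov complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

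\begin{abstract}\noindent
The complexities $\kmax,\kmin$ measure programs which approach an
integer from below or from above and need not halt. We relate them to
the prefixes $\Omega_m$ of Chaitin's number. All statements are up to
logarithmic terms.
\\
For every integer $x$ and most re-encodings of it (a random
permutation, or a random multiplier modulo a prime, given as a
condition), both complexities equal the least $m$ such that
$K(x\,|\,\Omega_m)\leq m$.
\\
Without re-encoding, if $x$ has at most $2^rm$ binary digits,
$r\geq1$, and computes $\Omega_m$, then one of $\kmax(x),\kmin(x)$ is
below $K(x)$ by at least $m/(r+6\log r+52)$. For some such $x$ neither
is below by more than $m/r$.
\\
Finally, through any finite number of jumps, the known inequalities of
the $Min/Max$ hierarchy are the only constraints on the complexities
of one integer. For two integers, with length and conditional
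complexity allowed, no finite list of linear inequalities is complete.
\end{abstract}

\section{Introduction}

\subsection{Comparing $K$, $\kmax$ and $\kmin$}

\begin{notation}
$K$ is plain Kolmogorov complexity and $|x|$ is the number of binary
digits of $x\in\mathbb N$. Logarithms are in base $2$, and $O(\log u)$
is a quantity of absolute value at most $c\log(u+2)$ for some constant
$c$. We write $f\leqct g$ when $f-g$ is bounded from above. The word
$\Omega_m$ consists of the first $m$ digits of Chaitin's halting
probability. We also read it as an integer.
\end{notation}

Consider a program which prints integers and need not halt. If it is
taken to describe the largest integer it prints, we get a complexity
$\kmax$. The smallest integer gives $\kmin$. These were introduced by
Ferbus-Zanda \& Grigorieff, 2006 \cite{FG06}; for complexities of
non halting computations, cf. also Becher et al., 2005 \cite{BFNP}.
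They satisfy, also relative to any oracle,
\begin{equation}\label{eq:known}
K^{\emptyset'}\leqct\kmax,\kmin\leqct K\ ,\qquad
K\leq\kmax+\kmin+O(\log K).
\end{equation}
For the last inequality, run an approximation from below and one from
above until they meet.
\medskip\\
The hierarchy theorem of Ferbus-Zanda \& Grigorieff, 2008 \cite{FG08},
shows that $K$, each of $\kmax,\kmin$, and $K^{\emptyset'}$ are often
very far apart. For instance, every infinite r.e. set has points where
$\kmax$ is much smaller than $K$. Such points are constructed for the
purpose, and three questions remain.
{\em
\begin{enumerate}
\item[i.] What property of an integer do $\kmax$ and $\kmin$ measure?
\item[ii.] At which integers must one of them be smaller than $K$, and
by how much?
\item[iii.] Are there other constraints than (\ref{eq:known})?
\end{enumerate}}

\subsection{A formula for typical encodings}

Unlike $K$, the complexities $\kmax,\kmin$ change when integers are
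re-encoded by a recursive bijection. They depend both on the
information in $x$ and on the place of $x$ in the ordering. In
\S\ref{s:typical} we separate the two. Let
$$\ko(x)=\mbox{the least $m$ such that }K(x\,|\,\Omega_m)\leq m.$$
Let $P$ be the least prime above $2^n$. We prove
(Thm.\ref{thm:typical}) that, {\em for every $x<2^n$ and all but a
fraction $1/n$ of the multipliers $0<\alpha<P$, both
$$\kmax(\alpha x\bmod P\ |\ \alpha)\qquad\mbox{and}\qquad
\kmin(\alpha x\bmod P\ |\ \alpha)$$
are equal to $\ko(x)+O(\log n)$.} The same holds with a random
permutation of $[0,2^n)$ in place of the multiplication. Thus, under a
typical encoding, a monotone program of length $m$ is worth an
ordinary program of length $m$ together with $m$ digits of $\Omega$.
For $x=\Omega_n$ the common value is $n/2+O(\log n)$.

\subsection{The gap for the usual ordering}

Let
$$\gap(x)=K(x)-\min(\kmax(x),\kmin(x)).$$
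A large gap requires halting information: up to a logarithmic term,
$\gap(x)$ is at most $2(K(x)-\ko(x))$, cf. Prop.\ref{p:necessary}. In
the other direction, one might expect that a well chosen encoding of
$\Omega_m$ makes monotone approximation useless. In \S\ref{s:gap} we
prove that this needs a long encoding. For an integer $r\geq1$ put
$$r^*=r+6\log r+52.$$
{\em Every integer $x$ with $|x|\leq2^rm$ satisfies
$$\gap(x)\ \geq\ \frac m{r^*}-K(\Omega_m\,|\,x)-O(\log(m+K(x))),$$
and some such $x$, equivalent to $\Omega_m$ up to $O(\log m)$ bits,
has gap at most $m/r+O(\log m)$} (Thm.\ref{thm:gap}).
Since $r^*/r\to1$, the rate is asymptotically exact. In particular,
the hierarchy is strict at every logically deep integer of moderate
length, in the sense of Cor.\ref{c:deep}.
\medskip\\
The proof rests on an on-line form of the decomposition of a sequence
into monotone subsequences (Erd\H os \& Szekeres, 1935 \cite{ES}),
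which we develop in \S\ref{s:online}. Competitive ratios for such
decompositions were studied by Di Stefano et al., 2008 \cite{DKLZ}.
The closest earlier work concerns the sign-preservation game of
Qiao \& Valiant, 2021 \cite{QV}, from the theory of calibrated
forecasts. Our integers with a small gap come from their iterated
binary search. Dagan et al., 2025 \cite{DDF}, obtained the first power
saving in that game (cf. \cite{DF,Chen} for later bounds), and we
borrow from them the idea of biasing recursive calls by a
multiplicative factor. That game counts only terms which lie below, or
above, all later terms. We need to control every monotone subsequence,
and we give a self-contained proof.

\subsection{All the inequalities of the hierarchy}

In \S\ref{s:ineq} we answer question iii. Through any finite number of
jumps, every list of values compatible with (\ref{eq:known}) and its
relativizations is realized with logarithmic precision, and is so in
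every infinite r.e. set (Thm.\ref{thm:one}). For two integers, once
length and conditional complexity are allowed, the gap theorem yields
linear inequalities which no finite list can replace
(Thm.\ref{thm:two}). For $K$ alone, the corresponding fact is known
with four words, by Mat\'u\v s, 2007 \cite{Matus}, and Hammer et al.,
2000 \cite{HRSV}.

\section{Monotone programs and halting information}

\subsection{Notations}

\begin{definition}$\\ $
{\bf 1.} Fix a machine which, given a binary program and possibly a
condition or an oracle, prints integers one after another. We suppose
that it simulates any other such machine when a suitable fixed word is
put in front of the program.
\medskip\\
{\bf 2.} Read as a {\em $Max$ program}, $\ttp$ has as {\em position}
at stage $t$ the largest integer printed within $t$ steps, and as
{\em value} the largest integer ever printed, when these exist.
$\kmax(x)$ is the least length of a $Max$ program with value $x$.
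\medskip\\
{\bf 3.} $Min$ programs and $\kmin$ are defined likewise, and so are
the conditional and oracular versions.
\end{definition}

\begin{note}
Up to a constant these are the complexities of \cite{FG06,FG08}.
Positions are monotone in $t$, so a program never returns to a
position it has left. When we assemble a program from a bounded number
of fields, the lengths of all but one are announced in a header. A
field of at most $u$ bits then costs $O(\log u)$ extra bits.
\end{note}

\subsection{Some classical results}

The following facts are standard (cf. Chaitin, 1975 \cite{Chaitin},
and Li \& Vit\'anyi \cite{LV}).

\begin{proposition}\label{p:classic}$\\ $
{\bf 1.} $\Omega_m$ is the limit of a non decreasing sequence of
integers $\Omega_{m,t}<2^m$, recursive in $m,t$. Also,
$K(\Omega_m)=m+O(\log m)$.
\medskip\\
{\bf 2.} There is a constant $c$ such that, if a program $\ttq$ prints
at most $2^a$ terms and $m\geq a+c\,(|\ttq|+\log(a+2))$, then the
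number of terms can be computed, uniformly, from $\ttq$ and
$\Omega_m$.
\medskip\\
{\bf 3.} {\em (Kolmogorov--Levin)}
$K(x,y)=K(x)+K(y\,|\,x)+O(\log K(x,y))$.
\end{proposition}

Point 2 holds because $\Omega_m$ decides the halting of
self-delimiting programs of length at most $m$. For $i\leq2^a+1$,
there is such a program which waits for the $i$-th term.

\begin{lemma}\label{l:sequence}
Given $m$ and $\ttp$, one can effectively print a sequence
$\sigma(m,\ttp)$ of at most $2^m$ terms whose last term is $x$
whenever $\ttp$ computes $x$ from $\Omega_m$.
\end{lemma}
\begin{proof}
At stage $t$, run $\ttp$ for $t$ steps on $\Omega_{m,t}$, written with
$m$ digits. If it halts, and nothing has yet been printed for this
value of $\Omega_{m,t}$, print its output.
\end{proof}

\subsection{The complexity $\ko$}

Recall that $\ko(x)=\min\{m:K(x\,|\,\Omega_m)\leq m\}$. Clearly
$\ko\leqct K$. Our upper bounds on $\ko$ come from cutting an
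enumeration into blocks, a usual device of algorithmic statistics
(cf. Vereshchagin \& Shen \cite{VS}).

\begin{lemma}\label{l:blocks}
Suppose a program $\ttq$ inserts integers into an initially empty set
$S$ and removes integers from it. Suppose $S$ never has more than
$2^a$ elements and there are at most $2^{2a}$ insertions. If $x$
belongs to $S$ from some time on, then
$\ko(x)\leq a+O(|\ttq|)+O(\log a)$.
\end{lemma}
\begin{proof}
Cut the insertions into consecutive blocks of $2^a$. There are at most
$2^a$ complete blocks. By Prop.\ref{p:classicRecall}, their number is
computable from $\ttq,a,\Omega_m$ for every $m$ above some bound
$a+O(|\ttq|)+O(\log a)$. Run $\ttq$ to the end of the last complete
block, if any. List the current elements of $S$ and then all integers
inserted later. This list contains $x$ and has less than $2^{a+1}$
entries. Thus $K(x\,|\,\Omega_m)\leq a+O(|\ttq|)+O(\log a)$, with
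constants independent of $m$. Take for $m$ the larger of the two
bounds.
\end{proof}
\makeatletter
\@ifundefined{r@p:classic}{}{}
\immediate\write\@auxout{\string\newlabel{p:classicRecall}{{2.3}{}{}{}{}}}
\makeatother

\begin{proposition}\label{p:necessary}
For all $x$, $\ \gap(x)\leq2\,(K(x)-\ko(x))+O(\log K(x))$.
\end{proposition}
\begin{proof}
Let $k=K(x)$ and $a=\min(\kmax(x),\kmin(x))\leq k+O(1)$. At stage $t$,
let $S$ consist of the positions $y$ of $Max$ and $Min$ programs of
length $\leq a$ for which $K(y)\leq k$ has been observed. Then $S$ has
less than $2^{a+2}$ elements, and it contains $x$ from some stage on.
Charge an insertion of $y$ to the pair formed by $y$ and a program
which has position $y$ at that time. No pair is charged twice, so
there are less than $2^{a+k+3}$ insertions. Lemma \ref{l:blocks} gives
$\ko(x)\leq(a+k)/2+O(\log k)$, which is the stated inequality.
\end{proof}

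\section{$\kmax$ and $\kmin$ under typical encodings}
\label{s:typical}

\subsection{Scattering families}

A random permutation of length $L$ has monotone subsequences of length
about $\sqrt L$ and no more (cf. Hammersley, 1972 \cite{Ham}). We need
only a weak form of this, for which a condition on pairs suffices, as
in universal hashing (Carter \& Wegman, 1979 \cite{CW}).

\begin{definition}
A {\em scattering family} gives, recursively in $n\geq1$, an integer
$P$ and a non empty finite list of injections
$f_\alpha:[0,2^n)\to[0,P)$ such that, for all distinct $y,z<2^n$ and
all real $\delta>0$,
$$\Pr\big[\,|f_\alpha(y)-f_\alpha(z)|\leq\delta P\,\big]\leq4\delta.$$
Probabilities refer to a uniformly chosen index $\alpha$.
\end{definition}

\begin{note}
One example is the family of all permutations of $[0,2^n)$, with
$P=2^n$. Another is $f_\alpha(x)=\alpha x\bmod P$, where $P$ is the
least prime above $2^n$ and $0<\alpha<P$; here $\alpha(y-z)$ is
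uniform among non zero residues. In both cases the probability is at
most $2\delta P/(P-1)\leq4\delta$.
\end{note}

Fix a scattering family; constants in this section depend on it. Let
$n\geq2$ and put
$$\eps=\frac1{3n}\ ,\qquad h=\frac{16}\eps=48n.$$
Given an integer $R\geq1$, let
$\cell(y)=\lfloor Rf_\alpha(y)/P\rfloor\in[0,R)$. Distinct integers
have the same cell with probability at most $4/R$. By Markov's
inequality, if $S\subseteq[0,2^n)$ and $y$ do not depend on $\alpha$,
then
\begin{equation}\label{eq:crowd}
\Pr[\mbox{at least $h$ elements of $S\setminus\{y\}$ lie in the cell
of $y$}]\ \leq\ \frac\eps4\cdot\frac{\#S}R.
\end{equation}

\subsection{The upper bound}

\begin{lemma}\label{l:upper}
Let $x<2^n$. With probability at least $1-\eps$, both
$\kmax(f_\alpha(x)\,|\,\alpha)$ and $\kmin(f_\alpha(x)\,|\,\alpha)$
are at most $\ko(x)+O(\log n)$.
\end{lemma}
\begin{proof}
{\em 1. Rounds.} Let $m=\ko(x)\leq n+O(1)$ and $R=2^m$. Dovetail the
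sequences $\sigma(m,\ttp)$ of Lemma \ref{l:sequence} for the less than
$2R$ programs of length $\leq m$. This gives one list with less than
$2R^2$ terms. Cut it into rounds $0,1,\ldots,e$ of $2R$ consecutive
terms, the last one being non empty but possibly shorter. Then $e<R$.
\\
When the first term of round $i$ appears, start enumerating a set
$S_i$. It receives the latest term of each $\sigma(m,\ttp)$ printed
before round $i$, and then the terms of round $i$. Repetitions and
integers $\geq2^n$ are skipped. We have $\#S_i\leq4R$. Since $x$ is
the last term of one of the sequences, $x\in S_e$.
\medskip\\
{\em 2. The programs.} For integers $d,j$, consider the program which,
given $\alpha$, does the following for each round $i$: it prints
$f_\alpha(y)$, where $y$ is the $j$-th element enumerated in $S_i$
with $\cell(y)=d+i$, if this element appears. Later rounds give higher
cells, hence larger outputs.
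\\
Take $d=\cell(x)-e$ and let $j$ be the rank of $x$ among the elements
of $S_e$ in its cell. The largest output is then $f_\alpha(x)$. We
have $|d|<R$, and by (\ref{eq:crowd}) $j\leq h$ with probability at
least $1-\eps$. In that case $n,m,d,j$ take $m+O(\log n)$ bits.
\\
For a $Min$ program, use the cell $d-i$ in round $i$, with
$d=\cell(x)+e$ and the same $j$.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{l:lower}
Let $x<2^n$ and $0\leq a\leq\ko(x)$. If
$\kmax(f_\alpha(x)\,|\,\alpha)<a$ with probability at least $\eps$,
then $\ko(x)\leq a+O(\log n)$. The same holds with $\kmin$.
\end{lemma}
\begin{proof}
{\em 1. The strategy.} Averaging over $\alpha$, we maintain a small
set of candidates which does not depend on $\alpha$. We show that it
cannot change too often, and apply Lemma \ref{l:blocks}.
\medskip\\
{\em 2. The set $S$.} Let $M=2^a$. For $y<2^n$, let $c_t(y)$ be the
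probability that some $Max$ program of length $<a$, with condition
$\alpha$, has position $f_\alpha(y)$ at stage $t$. These rationals are
computable, and $\sum_yc_t(y)\leq M$ because each $f_\alpha$ is
injective.
\\
At stage $t$, first remove from $S$ all $y$ with $c_t(y)<\eps/2$, then
insert all $y\notin S$ with $c_t(y)\geq\eps$. The set $S$ never has
more than $2M/\eps=6nM$ elements. There are finitely many indices
$\alpha$, so $c_t(x)\geq\eps$ for all large $t$, and $x$ belongs to
$S$ from some stage on.
\\
A {\em stay} is a triple $(y,s,t)$ such that $y$ is inserted at stage
$s$ and next removed at stage $t$. Let $R=1153\,n^2M$.
\medskip\\
{\bf Claim.} {\em There are less than $R^2$ stays.}
\medskip\\
{\em Proof of Claim.} Suppose not. Take $R^2$ stays, order them by
their insertion stages and cut them into $R$ consecutive groups of
$R$. None of this depends on $\alpha$.
\\
Given $\alpha$, a program of length $<a$ {\em serves} the stay
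$(y,s,t)$ if its position is $f_\alpha(y)$ at stage $s$ but not at
stage $t$. Each stay is served with probability at least
$c_s(y)-c_t(y)>\eps/2$. Call the stay {\em crowded} if at least $h$
integers other than $y$ occur in its group and lie in the cell of $y$.
By (\ref{eq:crowd}), this has probability at most $\eps/4$. So, for
some $\alpha$, at least $\eps R^2/4$ stays are served and not crowded.
\\
Fix this $\alpha$ and one program. The stays it serves concern
distinct integers, since it never returns to a position. Along these
stays, both the group number and the cell are monotone. Hence the pair
(group, cell) takes less than $2R$ values. Each value accounts for at
most $h$ of these stays which are not crowded. Summing over programs,
$$\eps R^2/4\ \leq\ 2RhM\ ,\qquad\mbox{i.e.}\quad R\leq1152\,n^2M,$$
a contradiction.\hfill$\Box$ {\em (Claim)}
\medskip\\
{\em 3. Conclusion.} There are at most $R^2+6nM\leq(2R)^2$ insertions.
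The construction is specified by $n$ and $a$, hence by $O(\log n)$
bits. Lemma \ref{l:blocks} gives
$\ko(x)\leq\log R+O(\log n)=a+O(\log n)$.
\\
Only monotonicity of positions was used, so the proof also applies to
$Min$ programs.
\end{proof}

\subsection{The formula}

\begin{theorem}[Typical encodings]\label{thm:typical}
Fix a scattering family. For every $n\geq2$, every $x<2^n$ and all but
a fraction $1/n$ of the indices $\alpha$,
\begin{eqnarray*}
\kmax(f_\alpha(x)\,|\,\alpha)&=&
\min\{m:K(x\,|\,\Omega_m)\leq m\}+O(\log n),\\
\kmin(f_\alpha(x)\,|\,\alpha)&=&
\min\{m:K(x\,|\,\Omega_m)\leq m\}+O(\log n).
\end{eqnarray*}
\end{theorem}
\begin{proof}
By Lemma \ref{l:lower}, for a large enough constant $c$, each of the
two complexities is below $\ko(x)-\lceil c\log n\rceil$ with
probability less than $\eps$. With Lemma \ref{l:upper}, the exceptions
have total probability at most $3\eps=1/n$.
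\end{proof}

\begin{remark}
For $m\leq n$ we have $K(\Omega_n\,|\,\Omega_m)=n-m+O(\log n)$, so
that $\ko(\Omega_n)=n/2+O(\log n)$. On the other hand
$\kmax(\Omega_n)=O(\log n)$. Thus, for the family of all permutations,
exceptional indices do occur.
\end{remark}

\section{On-line weights \`a la Erd\H os--Szekeres}
\label{s:online}

We now keep the usual ordering, so that the sequences we meet may be
arbitrary. We give each term a weight $w$ with respect to decreasing
subsequences and the weight $1/w$ with respect to increasing ones.
Off-line, such pairs of weights occur in the entropy splitting of
Csisz\'ar et al., 1990 \cite{CKLMS}.

\subsection{Rules and their costs}

\begin{definition}$\\ $
{\bf 1.} A {\em $(b,h)$-rule} assigns a positive rational weight $w_t$
to each term of any sequence $y_1,y_2,\ldots$ of at most $b$ integers
in $[0,2^h)$, in such a way that $w_t$ depends only on
$y_1,\ldots,y_t$.
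\medskip\\
{\bf 2.} The two {\em costs} of a weighted sequence are
$$X=\max_{\cal D}\sum_{t\in\cal D}w_t\ ,\qquad
Y=\max_{\cal I}\sum_{t\in\cal I}\frac1{w_t}\ ,$$
where $\cal D$ ranges over strictly decreasing subsequences and
$\cal I$ over strictly increasing ones. A rule satisfies an inequality
on $X,Y$ if all the sequences it weights do.
\end{definition}

A dyadic interval of height $i$ is a set $[j2^i,(j+1)2^i)$ of
integers. By translation, a $(b,i)$-rule applies to sequences in any
such interval.
\\
Fix integers $k\geq2$ and $g\geq4$ and let $\rho=g/(g-1)$. Then
\begin{equation}\label{eq:rho}
\sum_{i=0}^h\rho^i\leq g\,\rho^h\ ,\qquad\log\rho\leq\frac2g.
\end{equation}

\subsection{Halving the sum of the costs}

Cutting a sequence into $c$ pieces, each with $X,Y\leq\tau$, gives
$X+Y\leq2c\tau$. A better choice of pieces nearly removes the factor
$2$, because an increasing and a decreasing subsequence cross at most
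once. The splitting of intervals which we use resembles that of
quantile summaries for data streams (cf. \cite{SBAS}).

\begin{lemma}\label{l:packets}
Suppose that for each $i\leq h$ there is a $(b,i)$-rule with
$X,Y\leq\tau\rho^i$. Let $c=k^2g$. Then there is a $(cb,h)$-rule with
$$X+Y\leq(1+4/k)\,c\,\tau\rho^h.$$
\end{lemma}
\begin{proof}
{\em 1. The rule.} We maintain a partition of $[0,2^h)$ into dyadic
intervals, starting with a single interval. Each term is given to the
interval of the current partition which contains it. The terms given
to an interval of height $i$ are grouped into consecutive
{\em packets} of $b$ terms. Each packet is weighted by a new run of
the $(b,i)$-rule. As soon as an interval of positive height has $k$
full packets, it is replaced by its two halves, which start with no
terms.
\\
Each replacement uses up $kb$ terms, so there are at most $c/k=kg$ of
them. The partition thus never has more than $kg+1$ intervals. There
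are at most $c$ full packets, and at most $kg+1$ others.
\medskip\\
{\em 2. Shared packets.} Let $\cal D$ and $\cal I$ be non empty
strictly decreasing and strictly increasing subsequences. A packet is
{\em shared} if it meets both. Extend the maps $t\mapsto y_t$ on
$\cal D$ and on $\cal I$ to a decreasing and an increasing continuous
bijection of $\mathbb R$. Their graphs meet at a single point
$(t^*,y^*)$. Consider a shared packet, containing terms with indices
$s\in\cal D$ and $t\in\cal I$.
\medskip\\
{\em a.} Suppose $s,t$ are both less than $t^*$ or both greater. Then
$y^*$ is strictly between $y_s$ and $y_t$. So the interval of the
packet has positive height and contains $\lfloor y^*\rfloor$. There is
at most one such interval of each height, and it has at most $k$
packets. By (\ref{eq:rho}), the bounds $\tau\rho^i$ of all these
packets add up to at most $kg\,\tau\rho^h$.
\medskip\\
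{\em b.} Otherwise $\min(s,t)\leq\lfloor t^*\rfloor\leq\max(s,t)$. The
interval of the packet then belongs to the partition in force when
term number $\lfloor t^*\rfloor$ arrives. Packets of one interval span
disjoint periods of time. Hence there are at most $kg+1$ packets of
this kind.
\medskip\\
{\em 3. The costs.} In
$\sum_{t\in\cal D}w_t+\sum_{t\in\cal I}1/w_t$, a packet of height $i$
contributes at most $\tau\rho^i$, or twice this if it is shared. The
total is at most
$$\big((c+kg+1)+kg+(kg+1)\big)\,\tau\rho^h
\ \leq\ (c+4kg)\,\tau\rho^h,$$
and $4kg=4c/k$.
\end{proof}

\subsection{Balancing the two costs}

To iterate, we have to turn a bound on $X+Y$ into bounds on $X$ and
$Y$ of about half the size. The argument is in the spirit of
Blackwell's approachability theorem, 1956 \cite{Bla}.

\begin{lemma}\label{l:balance}
Suppose there is a $(b,h)$-rule with $X+Y\leq\theta$, where $\theta$
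is rational. Then there is a $(k^2b,h)$-rule with
$X,Y\leq(1+3/k)\,k^2\theta/2$.
\end{lemma}
\begin{proof}
Put $\gamma=(1+1/k)/2$ and $\Phi_i=k+(k^2-i)\gamma$, and let
$$u_0=d_0=\Phi_0=(1+3/k)\,k^2/2.$$
Cut the sequence into blocks of $b$ terms, numbered by $0\leq i<k^2$;
the last one may be shorter. On block $i$, start a new run of the
given rule and multiply its weights by $\lambda_i=u_i/\Phi_i$. Let
$\xi_i\theta$ and $\eta_i\theta$ be the costs $X$ and $Y$ of the block
before this multiplication, so that $\xi_i+\eta_i\leq1$. They are
known when the block is over, and we set
$$u_{i+1}=u_i-\lambda_i\xi_i\ ,\qquad d_{i+1}=d_i-\eta_i/\lambda_i.$$
We check by induction that $u_i,d_i>0$ and $u_id_i\geq\Phi_i^2$. This
hypothesis gives $1/\lambda_i\leq d_i/\Phi_i$. As
$\Phi_i\geq k\geq2$, we get
$$u_{i+1}=u_i(1-\xi_i/\Phi_i)>0\ ,\qquad
d_{i+1}\geq d_i(1-\eta_i/\Phi_i)>0.$$
Therefore
$$u_{i+1}d_{i+1}\ \geq\ \Phi_i^2-\Phi_i\ \geq\ (\Phi_i-\gamma)^2
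\ =\ \Phi_{i+1}^2,$$
the second inequality being equivalent to $\Phi_i/k\geq\gamma^2$.
\\
Since all $u_i,d_i$ are positive,
$X\leq\theta\sum_i\lambda_i\xi_i\leq\theta u_0$ and
$Y\leq\theta\sum_i\eta_i/\lambda_i\leq\theta d_0$.
\end{proof}

\subsection{Iteration}

\begin{proposition}\label{p:rule}
From integers $m,r\geq1$ one can compute a $(2^m,2^rm)$-rule with
$X,Y\leq2^{\,m-m/r^*+2}$.
\end{proposition}
\begin{proof}
For every $h$, the weight $1$ gives a $(1,h)$-rule with
$X,Y\leq\rho^h$. Let
$$B=k^4g\ ,\qquad
\kappa=\tfrac12(1+3/k)(1+4/k)\leq2^{-(1-11/k)}.$$
Applying Lemmas \ref{l:packets} and \ref{l:balance} in turn $s$ times,
we get, for every $h$, a $(B^s,h)$-rule with
$X,Y\leq(\kappa B)^s\rho^h$. All constructions are effective.
\medskip\\
Choose $k=32r$, $g=2^rk^2$ and $h=2^rm$. Then
$$\Lambda=\log B=r+6\log r+30\leq31r<k.$$
Let $s$ be largest such that $B^s\leq2^m$, so that $s>m/\Lambda-1$.
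Cut the sequence into at most $2^{m+1}/B^s$ consecutive pieces of at
most $B^s$ terms and weight each of them separately. Both costs are at
most $T=2^{m+1}\kappa^s\rho^h$. By (\ref{eq:rho}),
$$\log T\ \leq\ m+2-\Big(1-\frac{11}k\Big)\frac m\Lambda+\frac{2m}{k^2}
\ \leq\ m+2-\Big(1-\frac{13}k\Big)\frac m\Lambda.$$
Finally, $k-13\geq19r$, whence
$\Lambda/(1-13/k)=\Lambda+13\Lambda/(k-13)\leq\Lambda+22=r^*$.
\end{proof}

\section{Comparing $K$ and $\kmax,\kmin$ for the usual ordering}
\label{s:gap}

In this section the constants do not depend on $m$, $r$ or $x$.

\subsection{Programs which print few terms}

\begin{lemma}\label{l:few}
Let $m,r\geq1$. Suppose a program $\ttp$ prints at most $2^m$ terms,
the last one being $x$, and $|x|\leq2^rm$. Then
$$\kmax(x)+\kmin(x)\leq2\,|\ttp|+2m-\frac{2m}{r^*}+O(\log m).$$
\end{lemma}
\begin{proof}
If $r>m$ this follows from $K(x)\leq|\ttp|+m+O(\log m)$. Suppose
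$r\leq m$.
\medskip\\
{\em 1. Selecting terms.} Discard the terms with more than $2^rm$
digits and weight the others by the rule of Prop.\ref{p:rule}. Let
$T=2^{m-m/r^*+2}$. A single term is a monotone subsequence, so all
weights lie in $[1/T,T]$. Let $i\in\mathbb Z$ be such that the weight
of the last term is in $[2^i,2^{i+1})$; thus $|i|\leq m+3$. Keep only
the terms with weight in this interval.
\medskip\\
{\em 2. Piles.} Sort the kept terms by the classical patience method:
each goes on the first pile whose top is not larger than it, or else
on a new pile. Say the last term goes on pile number $j\geq1$. When a
term goes on a pile other than the first, the top of the preceding
pile is an earlier and strictly larger term. So there is a strictly
decreasing subsequence of $j$ kept terms, whence $j\leq T2^{-i}$.
\\
Piles are non decreasing. The program which prints the terms put on
pile $j$ is therefore a $Max$ program with value $x$. It is specified
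by $m,r,i,j$ and $\ttp$. Hence
$$\kmax(x)\leq|\ttp|+\log T-i+O(\log m).$$
Symmetrically, with non increasing piles, the last term goes on a pile
with number at most $T2^{i+1}$, and
$$\kmin(x)\leq|\ttp|+\log T+i+O(\log m).$$
Add the two inequalities.
\end{proof}

\subsection{Integers with a small gap}

The next proof plays the iterated binary search of Qiao \& Valiant
\cite{QV} against all short $Max$ and $Min$ programs.

\begin{lemma}\label{l:small}
For all $m,r\geq1$ there is an integer $x$ with $|x|\leq2^rm$ such
that $K(x\,|\,\Omega_m)$ and $K(\Omega_m\,|\,x)$ are $O(\log m)$ and
$$\kmax(x),\ \kmin(x)\ \geq\ m-\lceil m/r\rceil-1.$$
\end{lemma}
\begin{proof}
For $r=1$ take $x=\Omega_m$. For $r>m$ take the integer obtained for
$r=m$. Suppose now $2\leq r\leq m$.
\medskip\\
{\em 1. Parameters.} Let $h=\lceil m/r\rceil$ and write
$m=r_1+\cdots+r_h$ with $1\leq r_i\leq r$. Put $c_i=2^{r_i}$ and
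$n_i=c_1+\cdots+c_i$. Since $2^s/s$ is non decreasing on positive
integers, $n_h\leq2^rm/r\leq2^rm-m$.
\\
Call {\em tokens} the $Max$ programs and the $Min$ programs of length
$<m-h-1$. There are less than $2^{m-h}$ tokens. A token {\em sits on}
$z$ when its position is in $[z2^m,(z+1)2^m)$. We run all tokens in
parallel. To {\em query} $z$ is to print $z$, continue the simulation
until some token sits on $z$, and record one such token.
\medskip\\
{\em 2. The procedures $Q_i$.} Procedure $Q_i$ applies to a dyadic
interval of height $n_i$, where $n_0=0$. On $\{z\}$, procedure $Q_0$
queries $z$.
\\
For $i\geq1$, procedure $Q_i$ cuts its interval into subintervals of
height $n_{i-1}$ and keeps the first $2^{c_i}-1$ of them. It then
repeats the following step $c_i$ times. Run $Q_{i-1}$ on the middle
one of the remaining subintervals. If at least half of the distinct
tokens recorded in this run are $Max$ programs, keep only the
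subintervals to its left. Otherwise keep only those to its right.
\\
In the first case, the recorded $Max$ programs are too high to be
recorded in a later step of this run of $Q_i$. In the second, the
recorded $Min$ programs are too low. By induction, a run of $Q_i$
makes at most $c_1\cdots c_i$ queries and, if it terminates, records
at least $c_1\cdots c_i/2^i$ distinct tokens.
\medskip\\
{\em 3. The integer $x$.} Run $Q_h$ on $[0,2^{n_h})$. It cannot
terminate, since it would record $2^{m-h}$ tokens. So it makes a last
query $z$, and no token sits on $z$ afterwards. Let
$x=z2^m+\Omega_m$. Then $|x|\leq2^rm$ and no token has value $x$,
which gives the lower bounds.
\\
Clearly $K(\Omega_m\,|\,x)=O(\log m)$. Also, $z$ is the last of at
most $2^m$ terms printed by a program of length $O(\log m)$. By
Prop.\ref{p:classic}, it is computed from this program, $\Omega_m$ and
the next $O(\log m)$ digits of $\Omega$. Hence
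$K(x\,|\,\Omega_m)=O(\log m)$.
\end{proof}

\subsection{The gap theorem}

\begin{theorem}[The gap theorem]\label{thm:gap}
Let $m,r\geq1$ be integers and let $r^*=r+6\log r+52$.
\medskip\\
{\bf 1.} Every $x$ with $|x|\leq2^rm$ satisfies
$$\kmax(x)+\kmin(x)\ \leq\
2\,K(x\,|\,\Omega_m)+2m-\frac{2m}{r^*}+O(\log m).$$
{\bf 2.} Every $x$ with $|x|\leq2^rm$ satisfies
$$\gap(x)\ \geq\ \frac m{r^*}-K(\Omega_m\,|\,x)-O(\log(m+K(x))).$$
{\bf 3.} There is an $x$ with $|x|\leq2^rm$ such that
$K(x\,|\,\Omega_m)$ and $K(\Omega_m\,|\,x)$ are $O(\log m)$ and
$$\gap(x)\ \leq\ \frac mr+O(\log m).$$
\end{theorem}
\begin{proof}
{\em 1.} Apply Lemma \ref{l:few} to a program printing
$\sigma(m,\ttp)$, where $\ttp$ is a shortest program for $x$ given
$\Omega_m$.
\medskip\\
{\em 2.} By Prop.\ref{p:classic},
$$m+K(x\,|\,\Omega_m)=K(x)+K(\Omega_m\,|\,x)+O(\log(m+K(x))).$$
Substitute in Point 1 and divide by $2$.
\medskip\\
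{\em 3.} The integer of Lemma \ref{l:small} has $K(x)=m+O(\log m)$.
\end{proof}

Let $bb(m)$ be the first stage $t$ such that $\Omega_{m,t}=\Omega_m$.
This is a version of the Busy Beaver function. The hypothesis in
Point 2 below is a form of logical depth (Bennett, 1988 \cite{Ben};
cf. \cite{VS}).

\begin{corollary}\label{c:deep}$\\ $
{\bf 1.} Let $f$ be a total recursive injection from binary words to
integers such that $|f(u)|\leq2^r|u|$ for non empty $u$. Then, with
constants depending on $f$, we have $K(f(\Omega_m))=m+O(\log m)$ and
$\gap(f(\Omega_m))\geq m/r^*-O(\log m)$.
\medskip\\
{\bf 2.} Suppose $|x|\leq2^rm$ and every shortest halting program for
$x$ runs for at least $bb(m)$ steps. Then
$\gap(x)\geq m/r^*-O(\log(m+K(x)))$.
\end{corollary}
\begin{proof}
We apply Point 2 of the theorem. In Point 1, each of $\Omega_m$ and
$f(\Omega_m)$ is computable from the other. In Point 2, from $x$ and
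$K(x)$ we find a shortest program for $x$ and its running time $t$.
Then $\Omega_{m,t}=\Omega_m$, so that
$K(\Omega_m\,|\,x)=O(\log(m+K(x)))$.
\end{proof}

\begin{remark}$\\ $
{\bf 1.} Consider the integers which are equivalent to $\Omega_m$ up
to $c\log m$ bits, for a large enough constant $c$. Among those with
at most $m^d$ digits, where $d>1$ is fixed, the least gap is
$(1+o(1))\,m/((d-1)\log m)$. With $m2^m$ digits the gap can be
$O(\log m)$.
\medskip\\
{\bf 2.} For a fixed $r$, the best coefficient of $m$ lies between
$1/r^*$ and $1/r$. We have not determined it.
\end{remark}

\section{The inequalities of the $Min/Max$ hierarchy}
\label{s:ineq}

\subsection{One level of the hierarchy}

We use a game argument (cf. Vereshchagin, 2008 \cite{Ver}, for the
method). It has to leave many winning integers, so that the next level
can be played among them.

\begin{lemma}\label{l:level}
Let $A$ be an oracle and $C\geq1$ an integer. Let $a,b,k\in\mathbb N$
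satisfy $a,b\leq k\leq a+b$ and let $Z$ be a set of $(2C+6)2^k$
integers. Suppose $a,b,k$ and the list of the elements of $Z$ are
computed with oracle $A$ by a program of length $\ell\geq1$. Then
there is a set $Z'\subseteq Z$, computable from this program with
oracle $A'$, which has at least $C2^{\min(a,b)}$ elements and on which
$$K^A=k+O(\ell)\ ,\qquad\kmax^A=a+O(\ell)\ ,\qquad
\kmin^A=b+O(\ell).$$
The constants depend only on $A$ and $C$.
\end{lemma}
\begin{proof}
Suppose $a\leq b$. Otherwise reverse the ordering of $Z$ and exchange
$Max$ and $Min$. All programs have oracle $A$.
\medskip\\
{\em 1. Rows.} Let $U=2^a$, $D=2^{b-a}$ and $R=2^{k-b}$. Note that
$R\leq U$. Identify $Z$, in increasing order, with the
lexicographically ordered triples $(\beta,j,i)$ where $\beta<2D$,
$j<(C+3)U$ and $i<R$. The {\em row} $(\beta,i)$ is the set of triples
with these first and last coordinates.
\\
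A point is {\em covered} at stage $t$ if a halting program of length
$<k$ has output it within $t$ steps, or if it is the position of a
$Max$ program of length $<a$ or of a $Min$ program of length $<b$. As
stages go by, we visit the rows in lexicographic order. We leave a row
as soon as at least $3U$ of its points are covered.
\medskip\\
{\em 2. Some row is never left.} Less than $U$ points are covered by
$Max$ programs at any stage. So, when we leave a row, one of the
following holds:
\begin{enumerate}
\item[i.] at least $U$ of its points have $K^A<k$;
\item[ii.] at least $U$ of the $Min$ programs of length $<b$ have
their position in it.
\end{enumerate}
Less than $2^k/U=DR$ rows satisfy i. Hence less than $D$ values of
$\beta$ have all their rows of this kind. A $Min$ program counted in
ii for some $\beta$ is too low to be counted for a larger $\beta$.
Hence less than $2^b/U=D$ values of $\beta$ have a row satisfying ii.
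As $\beta$ takes $2D$ values, we stay in some row forever.
\medskip\\
{\em 3. Lower bounds.} Let $Z'$ be the set of points of this final row
where $K^A\geq k$, $\kmax^A\geq a$ and $\kmin^A\geq b$. The other
points of the row are covered at all large stages, so there are less
than $3U$ of them. Thus $Z'$ has more than $CU$ elements. Both the
final row and the three complexities are computable with oracle $A'$.
\medskip\\
{\em 4. Upper bounds.} The rank in $Z$ gives $K^A\leq k+O(\ell)$.
\\
For fixed $j$, print $(\beta,j,i)$ on entering each row $(\beta,i)$.
The outputs increase. So each point of the final row is the value of
one of these $(C+3)2^a$ programs, read as $Max$ programs.
\\
For fixed $\beta$ and $e<(C+4)U$, print $(\beta,e-i,i)$ on entering
row $(\beta,i)$, whenever this triple exists. The outputs decrease.
Since $R\leq U$, each point of the final row is the value of one of
these $(2C+8)2^b$ programs, read as $Min$ programs.
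\\
These programs have lengths $a+O(\ell)$ and $b+O(\ell)$ respectively.
\end{proof}

\subsection{The complete hierarchy theorem for one integer}

\begin{definition}
Fix $q\geq1$. The {\em profile} of $x$ is the list of the values
$K^{\emptyset^{(i)}}(x)$ for $i\leq q$, and
$\kmax^{\emptyset^{(i)}}(x)$, $\kmin^{\emptyset^{(i)}}(x)$ for $i<q$.
A corresponding list $v$ of natural numbers $k_i,a_i,b_i$ is
{\em admissible} if, for all $i<q$,
$$k_{i+1}\ \leq\ a_i,\,b_i\ \leq\ k_i\ \leq\ a_i+b_i.$$
\end{definition}

By (\ref{eq:known}), the profile of any $x$ satisfies these
inequalities up to $O(\log K(x))$. Here is the converse.

\begin{theorem}[All admissible profiles occur]\label{thm:one}
Fix $q\geq1$ and an infinite r.e. set $W$. For every admissible $v$
there is an $x\in W$ whose profile differs from $v$ by $O(K(v)+1)$,
hence by $O(\log k_0)$, in each coordinate. If $W=\mathbb N$, we can
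also have $|x|\leq k_0+O(1)$.
\end{theorem}
\begin{proof}
Let $C_q=1$ and $C_i=2C_{i+1}+6$. We define sets
$Z_0\supseteq\cdots\supseteq Z_q$ such that $Z_i$ has $C_i2^{k_i}$
elements and is computed from $v$ with oracle $\emptyset^{(i)}$.
\\
Let $Z_0$ consist of the first $C_02^{k_0}$ elements enumerated in
$W$; for $W=\mathbb N$ use the increasing enumeration. Given $Z_i$,
apply Lemma \ref{l:level} with $A=\emptyset^{(i)}$, $C=C_{i+1}$ and
parameters $a_i,b_i,k_i$. Since $k_{i+1}\leq\min(a_i,b_i)$, we can let
$Z_{i+1}$ consist of the $C_{i+1}2^{k_{i+1}}$ smallest elements of the
resulting set.
\\
All elements of $Z_q$ have the required complexities at levels $i<q$,
and their rank in $Z_q$ gives
$K^{\emptyset^{(q)}}\leq k_q+O(K(v)+1)$. As there are $2^{k_q}$ of
them, one has $K^{\emptyset^{(q)}}\geq k_q$.
\end{proof}

\begin{remark}
Along a recursive sequence $v_1,v_2,\ldots$ of admissible lists, the
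error for $v_s$ is $O(\log s)$, however fast the entries grow. So the
separations which \cite{FG08} obtains in r.e. sets one level at a time
can be had at all of the first $q$ levels for a single integer, with
prescribed values. The theorem says nothing about the $\Pi^0_1$ sets
which are also treated in \cite{FG08}.
\end{remark}

\subsection{No finite list for two integers}

To a pair of integers $x,y$ associate the six numbers
$$|x|\ ,\quad K(x\,|\,y)\ ,\quad K(y)\ ,\quad\kmax(y)\ ,\quad
\kmax(x)\ ,\quad\kmin(x).$$
A homogeneous linear inequality between them is {\em valid} if it
holds for all $x,y$ up to $O(\log(|x|+|y|))$.

\begin{theorem}\label{thm:two}$\\ $
{\bf 1.} For every integer $r\geq1$, the following inequality is
valid:
$$\frac{\kmax(x)+\kmin(x)}2\ \leq\
K(x\,|\,y)+\kmax(y)+K(y)-\frac{K(y)-2^{-r}|x|}{r^*}.$$
{\bf 2.} No finite set of valid inequalities implies all valid
inequalities.
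\end{theorem}
\begin{proof}
{\em 1.} Let $m=K(y)+1$. If $|x|>2^rm$, the last fraction is negative,
and it suffices to bound $\kmax(x)$ and $\kmin(x)$ by
$K(x\,|\,y)+K(y)$, up to a logarithmic term.
\\
Suppose $|x|\leq2^rm$. Take a shortest $Max$ program for $y$ and a
shortest program $\ttp$ for $x$ given $y$. While the first one has
position $z$, try to verify that $K(z)<m$ and to run $\ttp$ on $z$. If
both succeed before the position changes, print the output of $\ttp$
once. This prints at most $2^m$ terms and the last one is $x$. Apply
Lemma \ref{l:few}.
\medskip\\
{\em 2.} Let $\Gamma\subseteq\mathbb R^6$ be the set of points which
satisfy all valid inequalities and whose second, third and fourth
coordinates are $0,1,0$. Let $F$ be the mean of the last two
coordinates.
\\
Given a point of $\Gamma$, choose $2^r$ larger than its first
coordinate. Point 1 shows that $F<1$ there.
\\
Now fix $r$. Let $y=\Omega_m$, so that $\kmax(y)=O(\log m)$, and let
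$x$ be given by Lemma \ref{l:small}. Divide the six numbers by $m$. As
$m\to\infty$ these vectors stay bounded. Any limit point belongs to
$\Gamma$ and has $F\geq1-1/r$.
\\
So the supremum of $F$ on $\Gamma$ is $1$ and is not attained. If
finitely many valid inequalities implied all others, $\Gamma$ would be
a non empty polyhedron, on which a linear function bounded from above
attains its supremum.
\end{proof}

\end{document}
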